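# ALMOST EFFICIENCY EQUIVALENT FORMULATIONS OF QUASI-POLYNOMIAL SIZE FOR ANY FIXED NUMBER OF CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multiple objective linear programs with a fixed number of criteria over rational polytopes on which linear functions can be maximized in polynomial time. For an instance of length $N$, a randomized algorithm constructs a linear relaxation with auxiliary variables, of size $N^{O(\log N)}\delta^{-O(1)}$. With probability at least $1-\delta$, it has exactly the same optimal outcomes as the original problem for all weightings of the criteria outside a set of measure $\delta$. Unique optimal solutions for these weightings are also preserved. For five criteria, a power of $1/\delta$ in the size is necessary.

*Mathematics Subject Classification.* 90C29, 90C05, 52B55.

*Key words and phrases.* Multiple objective linear programming, efficiency equivalence, extended formulation, outer approximation.

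## 1. Introduction

The feasible set of a multiple objective linear program may need far more inequalities than its efficient set does. Benson [3] exploits this by working in the outcome space. Kim [14] replaces the feasible set by an *efficiency equivalent* polyhedron, that is, one with the same efficient set, and keeps only the constraints that are active at efficient points. Both reductions may still be exponentially large, even when every weighted sum of the criteria is easy to maximize. It is natural to ask whether such a problem can be replaced by a single small multiple objective linear program.

Auxiliary variables sometimes make this possible. A regular $k$-gon is a projection of a polyhedron with $O(\log k)$ inequalities [4]. Generic polygons, however, need $\Omega(\sqrt k)$ inequalities [8], and for random polytopes of fixed dimension the square root of the number of vertices is the right order [15]. Polynomial solvability is no guarantee either: the perfect matching polytope needs exponentially many inequalities [18].

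General positive results are known for weaker kinds of representation. Approximate Pareto sets [17] have size polynomial in the reciprocal of the permitted error. Weak extended formulations [1] encode decision problems. The recent preprint [20] represents polynomially solvable polytopes by differences of two linear programs.

In this paper we keep one linear system, the original criteria and exact optimal outcomes, and we give up a fraction $\delta$ of the weightings. We assume that the number of criteria is fixed and that linear functions can be maximized over the feasible polytope in polynomial time. We show that a system of size quasi-polynomial in the input length and polynomial in $1/\delta$ then always exists, and we give a randomized algorithm for finding it. This applies, for instance, to perfect matchings with any fixed number of criteria. The result is weaker than full efficiency equivalence. Section 5 shows that, for five criteria, the exceptional weightings cannot be removed.

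Several tools are borrowed. The passage from nonnegative decompositions to linear systems is due to Yannakakis [19]. Hrubeš [11] related circuit size to such decompositions of the Hamming distance minus a sufficiently small constant. We need a constant that is not small. To obtain it we use low degree extensions in the manner of Kalai, Raz and Rothblum [13], whose technique was applied to linear programming in [12]. Proposition 3.2 adapts the covering argument for Macbeath regions [2] to a property resembling the engulfing property in [10].

## 2. Efficiency and almost efficiency equivalent polyhedra

Consider the problem

$$\text{(VP)}\qquad \max Cx,\quad x\in X,$$

where $X\subset\mathbb R^n$ is a nonempty rational polytope and $C$ is a rational $p\times n$ matrix. For a polyhedron $Q$ and a weight vector $\lambda\in(0,1)^p$, let $Q(\lambda)$ be the set of maximizers of $\langle\lambda,Cx\rangle$ over $Q$. The efficient set $Q_E$ is well known to be the union of the sets $Q(\lambda)$. Thus $Q_E=X_E$ if $Q(\lambda)=X(\lambda)$ for all $\lambda$.

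**Definition 2.1.** A polyhedron $Q\supseteq X$ is *$\delta$-equivalent* to $X$ if the following hold for all $\lambda\in(0,1)^p$ outside a set of Lebesgue measure at most $\delta$:

(i) $C\,Q(\lambda)=C\,X(\lambda)$;

(ii) $Q(\lambda)=X(\lambda)$ whenever $X(\lambda)$ is a single point.

Suppose that distinct vertices of $X$ have distinct outcomes, as they do for the pointed ordering cones of [14]. Then $X(\lambda)$ is a single point for almost all $\lambda$, so (ii) applies almost everywhere.

**Definition 2.2.** A class of problems (VP) is *tractable* if each instance is encoded by a string, which includes $C$ and whose length is denoted by $N$, so that the following hold. The vertices of $X$ have encoding length $N^{O(1)}$, and one algorithm maximizes any rational linear function over $X$ in polynomial time.

The inequalities of $X$ need not be listed. For example, perfect matching polytopes form a tractable class [7].

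**Theorem 2.1.** *Fix $p$ and a tractable class. There is a randomized algorithm which, given an instance and $\delta\in\{1/2,1/4,\dots\}$, constructs in time $N^{O(\log N)}\delta^{-O(1)}$ a rational system*

$$Ax+A'w=b,\qquad w\ge0. \tag{1}$$

*The projection $Q$ of (1) onto the $x$-space always contains $X$. With probability at least $1-\delta$, it is $\delta$-equivalent to $X$.*

Here and below, implied constants depend only on $p$ and the class.

The variables $w$ are indispensable. Take $X=\operatorname{conv}\{(i,-i^2/k):0\le i\le k\}$, with $i$ integral, and let $C$ be the identity. The last vertex is optimal for about a quarter of the weights, and each other vertex for a fraction at most $1/k$. A $\frac12$-equivalent polygon therefore has $\Omega(k)$ vertices, although $N=O(\log k)$.

We derive the theorem from a statement about convex functions. Fix $d$ and put $\Omega=[-1,2]^d$. Let $\mathcal L$ be a finite nonempty set of affine functions on $\mathbb R^d$, and let $g=\max_{\ell\in\mathcal L}\ell$. We assume that:

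- $|\ell|\le1$ on $\Omega$ for all $\ell\in\mathcal L$;
- all coefficients are rational, with numerators and denominators at most $2^L$ in absolute value;
- $\mathcal L$ is encoded by a string of length at most $L$, from which a fixed polynomial time algorithm evaluates $g$ at rational points.

We identify an affine function with its coefficient vector.

**Proposition 2.1.** *Let $2^{-L}\le\delta\le1/2$. A randomized algorithm constructs in time $L^{O(\log L)}\delta^{-O(1)}$ a system of the form (1) whose projection is a polyhedron $\mathcal P\supseteq\mathcal L$ of affine functions. With probability at least $1-\delta$, the cube $[0,1]^d$ is covered, up to measure $\delta$, by finitely many cubes on each of which $g$ is affine and $\max_{\ell\in\mathcal P}\ell=g$.*

This proposition is proved in Sections 3 and 4.

*Proof of Theorem 2.1.* Put $d=p$. Choose an integer $\omega=2^{N^{O(1)}}$ such that $|\langle\lambda,Cx\rangle|+\|x\|_\infty\le\omega$ on $\Omega\times X$.

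The vertices of $X$ have at most $2^{N^{O(1)}}$ outcomes, and distinct outcomes are at least $2^{-N^{O(1)}}$ apart. Hence there is $\varepsilon=\delta2^{-N^{O(1)}}$ with the following property. For all $\lambda$ outside a set of measure $\delta/2$, distinct outcomes of vertices have weighted values differing by more than $2\varepsilon\omega$.

Let $c$ run through the zero vector and the $2n$ signed unit vectors of $\mathbb R^n$, and put

$$\ell^c_x(\lambda)=\big(\langle\lambda,Cx\rangle+\varepsilon\langle c,x\rangle\big)/\omega .$$

Apply Proposition 2.1 to $\{\ell^c_x:x\text{ a vertex of }X\}$, with $\delta/(4n+2)$ in place of $\delta$ and $L=N^{O(1)}+O(\log(1/\delta))$. Call the result $\mathcal P_c$, and define

$$Q=\{x:\ell^c_x\in\mathcal P_c\text{ for all }c\}.$$

Then $Q\supseteq X$, and $Q$ is given by a system (1). The running time is as stated, because $(\log\frac1\delta)^{O(\log\log(1/\delta))}=O(1/\delta)$ as $\delta\to0$.

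With probability at least $1-\delta$ all $2n+1$ constructions succeed. In that case every $\lambda$ outside a set of measure $\delta$ has the above separation property and is interior to one of the cubes for each $c$. Fix such a $\lambda$.

For $x\in Q$, the function $\ell^0_x$ lies below $\max_{y\in X}\ell^0_y$ near $\lambda$, and this maximum is affine there. If the two agree at $\lambda$, they agree near $\lambda$. Since $Q\supseteq X$, this proves (i).

Suppose that $X(\lambda)=\{x^*\}$. By the separation property, $x^*$ maximizes $\ell^c_y(\lambda)$ over $y\in X$ for every $c$. Each $x\in Q(\lambda)$ thus satisfies $Cx=Cx^*$ and $\ell^c_x(\lambda)\le\ell^c_{x^*}(\lambda)$. Hence $\langle c,x\rangle\le\langle c,x^*\rangle$ for all $c$, so $x=x^*$. □

## 3. Decomposition of the slack functions

A *dictionary* on a finite set is a list of nonnegative functions on it. We write $f\preceq f'$ if $f'-f$ is a nonnegative linear combination of members of the dictionary. Our aim is one small dictionary for which $g-\ell\succeq0$ holds for every $\ell\in\mathcal L$.

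We begin with Boolean circuits of fan-in at most two, counting the inputs among the gates. Let $\operatorname{dist}$ denote Hamming distance, and let $[\,\cdot\,]$ denote the indicator of a condition.

**Proposition 3.1.** *Given a circuit with $m$ inputs and $s\ge2$ gates, one can construct a dictionary on $\{0,1\}^m$, and evaluate it at any point, in time $s^{O(\log s)}$. For every fixed $u\in\{0,1\}^m$, the following relations between functions of $v$ hold.*

(i) *For every gate $\varphi$, we have $[\varphi(u)\ne\varphi(v)]\preceq2\operatorname{dist}(u,v)$.*

(ii) *If the circuit outputs the numerator and denominator of a rational number $\sigma(v)\in[0,1]$, then $\pm(\sigma(u)-\sigma(v))\preceq6\operatorname{dist}(u,v)$.*

*Proof.* (i) Let $k=\lceil\log_2s\rceil$, and take a prime field $\mathbb F$ with $2k(s+1)<|\mathbb F|\le4k(s+1)$. Put $\theta=1-k/(|\mathbb F|-1)$, so that $\theta^{s+1}\ge1/2$.

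Number the gates in the order of evaluation and assign to them distinct points $y_1,\dots,y_s\in\{0,1\}^k$. Let $f^v_j$ be the multilinear polynomial over $\mathbb F$ that takes at $y_i$ the value of gate $i$ on input $v$, for $i\le j$, and vanishes at the other points of $\{0,1\}^k$.

The dictionary consists of the indicators of all events of the following form: at most three specified gates have specified values, and the restriction $\tau\mapsto f_j^v(y+\tau z)$ is a specified polynomial of degree at most $k$. Here $j$ and $y,z\in\mathbb F^k$ are also specified. There are $s^{O(\log s)}$ such events.

Let $F_j(v)$ be the fraction of points of $\mathbb F^k$ where $f_j^u\ne f_j^v$. Then $F_0=0$ and $0\preceq F_j\preceq1$.

Suppose that a gate $i\le j$ differs on $u$ and $v$. For every $z$, the restrictions of $f_j^u$ and $f_j^v$ to $y_i+\tau z$ differ at $\tau=0$. They therefore differ at a fraction at least $\theta$ of the nonzero $\tau$. This fraction depends on $v$ only through the restriction, and its average over $z$ is $F_j$. Consequently

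$$F_j\succeq\theta\quad\text{on the set of $v$ for which gate $i$ differs.} \tag{2}$$

Put $\iota_j=[u_j\ne v_j]$ if gate $j$ is an input, and $\iota_j=0$ otherwise. We claim that

$$\theta F_j\preceq F_{j-1}+\iota_j .$$

It suffices to check this for fixed values of gate $j$ and its predecessors on $v$. If gate $j$ agrees on $u$ and $v$, then $F_j=F_{j-1}$. If it differs and is an input, then $\theta F_j\preceq1=\iota_j$. Otherwise a predecessor differs, and (2) gives $\theta F_j\preceq\theta\preceq F_{j-1}$.

Multiplying by $\theta^{j-1}$ and summing gives $\theta^sF_s\preceq\operatorname{dist}(u,v)$. By (2), $\theta[\varphi(u)\ne\varphi(v)]\preceq F_s$. This proves (i).

(ii) Extend the circuit, with polynomial overhead, to compute integers $0\le I\le2^{s+1}$ and $0\le J<Z<2^s$ such that $\sigma=2^{-s-1}(I+J/Z)$. Use primes for their values at $v$ and no primes for their values at $u$. Then

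$$\sigma(v)-\sigma(u)=2^{-s-1}\Big(I'-I+\frac{J'-J}{Z'}-\frac JZ\cdot\frac{Z'-Z}{Z'}\Big).$$

Expand the three differences in binary. Each resulting term is a constant depending on $u$, times $[\varphi(u)\ne\varphi(v)]$ for some gate $\varphi$, times $1$ or $1/Z'$. The absolute values of the constants sum to at most $3$. Add to the dictionary its products with $1/Z'$ and with $1-1/Z'$, and apply (i). □

We now turn to the geometry of $g$. Define

$$\Delta(y,z)=g(y)+g(z)-2g\big(\tfrac{y+z}2\big),$$

$$M(t,h)=\{z:t\pm z\in\Omega,\ \Delta(t+z,t-z)\le h\},$$

$$D(\ell,h)=\{z\in\Omega:g(z)-\ell(z)\le h\}.$$

Both sets are convex. Subtracting an affine function from $g$ does not change $\Delta$. Hence, for $\ell\in\mathcal L$,

$$\Delta(y,z)\le(g-\ell)(y)+(g-\ell)(z), \tag{3}$$

with equality if $\ell$ is *active* at the midpoint, that is, equal to $g$ there. By convexity,

$$M(t,\alpha h)\subseteq\alpha M(t,h)\qquad(\alpha\ge1). \tag{4}$$

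Note also that all partial derivatives of members of $\mathcal L$ are at most $1$ in absolute value.

Let $\kappa\ge1$. Call $t$ *regular at height $h$* if every $z\in\Omega$ with $\Delta(t,z)\le h$ belongs to $t+\kappa M(t,h)$. Roughly, a segment from $t$ on which $g$ is nearly affine can then be prolonged backwards by a fraction $1/\kappa$ of its length. Let $\Gamma=\rho\mathbb Z^d\cap[0,1)^d$, where $1/\rho$ is a power of two.

**Proposition 3.2.** *If $\rho\le\min(h,1)/\kappa$, then all but a fraction $O(1/\kappa)$ of the points of $\Gamma$ are regular at height $h$. The constant depends only on $d$.*

*Proof.* We use the standard inclusion $P-P\subseteq(d+1)(P-o)$ for a convex body $P$ with centroid $o$.

Put $\nu=4d+6$, and consider those $\ell\in\mathcal L$ that are active somewhere in $\Omega$. Let $D_\ell=D(\ell,h)$ and $D^+_\ell=D(\ell,\nu h)$. Let $D^-_\ell$ be $D_\ell$ shrunk by the factor $1/2$ about its centroid. Dilating $D_\ell$ by $\nu$ about a point where $\ell$ is active covers $D^+_\ell$. Choose a maximal family $\mathcal M$ of these functions whose sets $D^-_\ell$ are pairwise disjoint. Then

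$$\sum_{\ell\in\mathcal M}\operatorname{vol}D^+_\ell\le(2\nu)^d\operatorname{vol}\Omega. \tag{5}$$

Every $D_{\ell'}$ lies in $D_\ell^+$ for some $\ell\in\mathcal M$. To see this, choose $\ell\in\mathcal M$ and $y\in D^-_\ell\cap D^-_{\ell'}$. For $z\in D_{\ell'}$, the point $y+(y-z)/(2d+2)$ belongs to $D_{\ell'}$. The affine function $\ell-\ell'$ is at most $h$ at this point and at least $-h$ at $y$. Hence it is at least $-(4d+5)h$ at $z$, and $(g-\ell)(z)\le\nu h$.

Let $t$ be irregular, and let $z$ violate the definition. Taking $\ell'$ active at $(t+z)/2$, we have $t,z\in D_{\ell'}$ by (3). Thus $t,z\in P:=D^+_\ell$ for some $\ell\in\mathcal M$.

Move the origin to the centroid of $P$ and put $\eta=2\nu(d+1)/\kappa$. We may assume $\eta<1/2$, since otherwise the assertion is trivial. If $t\in(1-\eta)P$, then $t\pm2\nu(z-t)/\kappa\in P$. By (3) and (4), this gives $(z-t)/\kappa\in M(t,h)$, a contradiction. Therefore $t\in P\setminus(1-\eta)P$.

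The set $P$ contains a cube of side $\min(h,1)/(2d)$, so $[-\rho,\rho]^d\subseteq\eta P$. It follows that

$$t+[0,\rho)^d\subseteq(1+\eta)P\setminus(1-2\eta)P.$$

The right side has volume $O(\eta)\operatorname{vol}P$. The cubes on the left are disjoint for distinct $t\in\Gamma$, so (5) completes the proof. □

We next fix the parameters. We may assume that $L$ exceeds any given constant. Put

$$a=6d+10,\qquad \rho=2^{-(a+4)L},\qquad \delta_1=2^{-d-2}\delta .$$

**Definition 3.1.** A *box* is an affine map $B(\xi)=b+T\xi$ such that:

- $B(\Omega)\subseteq\Omega$ and $T$ is lower triangular;
- each $T_{ii}$ is a power of two in $[2^{-(a+2)L},1]$;
- $b_i$ and all $T_{ij}$ are integer multiples of $T_{ii}$.

We identify a box with the binary encoding of its coefficients, which has a fixed length $m=O(L)$.

Two constants $c_0,c_1\ge1$, depending only on $d$, appear below, and $c_0$ is a power of two. Put $\mu=48c_1$, and let $K$ be the least power of two with $K\ge2\cdot3^d+\mu m$. Define

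$$h_r=4K^{-r},\qquad H_r=2\cdot3^dh_r\qquad(r\ge-1).$$

Let $R$ be least with $h_R\le2^{-aL}$. Then $K,R=O(L)$ and $h_R\ge2^{-(a+1)L}$. Choose an integer $\kappa=O(R/\delta)$ for which the fraction in Proposition 3.2 is at most $\delta_1/R$. Note that $\rho\le h_R/\kappa$. Finally, put

$$\Lambda=100\cdot3^dc_0\kappa K,\qquad q=\Lambda^2 .$$

The *color* of a box consists of its diagonal entries and the residues modulo $q$ of the integers $b_i/T_{ii}$ and $T_{ij}/T_{ii}$. There are $(L/\delta)^{O(1)}$ colors.

**Proposition 3.3.** (i) *If $B$ and $B'$ have the same color and all coefficients of $B^{-1}B'$ are less than $q$ in absolute value, then $B=B'$.*

(ii) *For $t\in\Gamma$ one can compute in polynomial time boxes $v_0,\dots,v_R$, with linear parts $T_0,\dots,T_R$, such that $v_0$ is the identity and*

$$\xi_r:=v_r^{-1}(t)\in[0,1]^d,\qquad T_r[-1,1]^d\subseteq M(t,h_r)\subseteq c_0T_r[-1,1]^d, \tag{6}$$

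$$v_r(\Omega)\subseteq t+\tfrac12M(t,h_r)\qquad(r\ge1). \tag{7}$$

(iii) *The coefficients of $v_r^{-1}v_{r+1}$ are $O(1)$ and are integer multiples of $1/(c_0K)$.*

*Proof.* (i) Write $B=WU$ and $B'=WU'$, where $W$ is diagonal and $U,U'$ are integral affine maps with unit lower triangular linear parts. Then $B^{-1}B'=U^{-1}U'$ is a map of the same kind, congruent to the identity modulo $q$. The bound on its coefficients forces it to be the identity.

(ii) The identity satisfies (6) for $r=0$ if $c_0\ge2$. Let $r\ge1$. The symmetric body $M=M(t,h_r)$ contains a ball of radius $h_r/(2d)$ about the origin and lies in $[-2,2]^d$. Membership in $M$ can be tested in polynomial time.

For such a body, the ellipsoid method finds in polynomial time an inscribed ellipsoid whose dilate by a factor depending only on $d$ contains the body [9, Chapter 4]. By symmetry we may center it at the origin. Triangular factorization and rescaling of columns then give a rational lower triangular matrix $A$, with powers of two on its diagonal, such that

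$$A[-4d,4d]^d\subseteq M\subseteq O(1)\,A[-1,1]^d.$$

To column $j$ add multiples, with coefficients in $[0,1)$, of the original columns $i=j+1,\dots,d$, in this order. Choose them so that entry $(i,j)$ becomes a multiple of $A_{ii}$. The resulting matrix $T_r$ satisfies $T_r[-4,4]^d\subseteq M\subseteq c_0T_r[-1,1]^d$ for a suitable $c_0$. In particular, its diagonal entries lie between a constant multiple of $h_r$ and $1$. Taking $b=T_r\lfloor T_r^{-1}t\rfloor$ gives a box satisfying (6) and (7).

(iii) Since $v_{r+1}(\Omega)\subseteq t+M(t,h_r)$, the coefficients are $O(1)$ by (6). By (4) and (6), the entries of $T_{r+1}^{-1}T_r$ are at most $c_0K$ in absolute value. Factor $v_r=WU$ and $v_{r+1}=W'U'$ as in (i). The diagonal entries of $W^{-1}W'$ are then powers of two that are at least $1/(c_0K)$. The claim follows from $v_r^{-1}v_{r+1}=U^{-1}W^{-1}W'U'$. □

If $\ell_t\in\mathcal L$ is active at $t$, then (3) and (7) give

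$$0\le g-\ell_t\le h_r\quad\text{on }v_r(\Omega). \tag{8}$$

This also holds for $r=0$, because $h_0=4$.

Let $e$ run through the corners of $\Omega$. Let $\pi^r_e(t)$ be the product over $i$ of $(2-\xi_{r,i})/3$ if $e_i=-1$, and of $(1+\xi_{r,i})/3$ if $e_i=2$. Then

$$\pi_e^r\ge3^{-d},\qquad\sum_e\pi^r_e=1,\qquad\sum_e\pi^r_e\,e=\xi_r .$$

By (8),

$$\gamma_r(t):=\sum_e\pi_e^r\,g(v_r(e))-g(t)\in[0,h_r].$$

An integer vector $\zeta$ with $\Lambda/3\le\|\zeta\|_\infty\le\Lambda$ is an *$r$-witness* for a box $B$ if

$$B(\zeta)\in\Omega\quad\text{and}\quad\Delta(B(0),B(\zeta))\le2H_r.$$

Call $t\in\Gamma$ *accepted* if $\gamma_R(t)=0$ and, for each $r<R$, the box $v_{r+1}$ has no $r$-witness. Acceptance can be tested in time $(L/\delta)^{O(1)}$. Let $G$ be the set of accepted points.

**Proposition 3.4.** *There is a rational-valued dictionary on $G$ such that $g-\ell\succeq0$ for every $\ell\in\mathcal L$. It can be constructed, and evaluated at any point of $G$, in time $L^{O(\log L)}\delta^{-O(1)}$.*

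*Proof.* We first define the dictionary, and then write $g-\ell$ as a telescoping sum over the levels $r$.

*Step 1. The dictionary.* For each $r<R$, divide $G$ into *cells* according to the color of $v_r$, the color $\chi$ of $v_{r+1}$, and the map $V=v_r^{-1}v_{r+1}$. By Proposition 3.3 there are $(L/\delta)^{O(1)}$ possible cells. Fix one.

For a box $B$, let $\alpha_B$ be the affine function agreeing with $g\circ B$ at the origin and the unit vectors. For $z$ of the form $e$ or $V(e)$, put

$$\psi_z(B)=g(B(z))-\alpha_B(z).$$

By (8), $g\circ v_r$ is within $h_r$ of one affine function on $\Omega\cup V(\Omega)$, and this set is bounded by a constant. Hence $|\psi_z(v_r)|\le c_1h_r$ for a constant $c_1$ depending only on $d$.

Consider circuits with input $B$ that compute the following, with fixed default outputs where these are undefined:

(a) whether $BV$ is a box of color $\chi$ and all $|\psi_z(B)|\le c_1h_r$;

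(b) for each $\zeta$, whether $\zeta$ is an $r$-witness for $BV$;

(c) the bits of $BV$;

(d) for each $z$, the number $\frac12+\psi_z(B)/(2c_1h_r)$, truncated to $[0,1]$.

Each is a polynomial time computation on $O(L)$ bits, so a circuit of size $L^{O(1)}$ for it can be built in polynomial time. Throughout the cell, $v_r$ passes test (a) and fails all tests (b).

The dictionary contains, for every cell, all products of three factors:

- the indicator of the cell;
- one of $1$, $\pi_e^j-3^{-d}$, $\gamma_j$, $h_j-\gamma_j$, where $j\in\{r,r+1\}$;
- the constant $1$, a bit or negated bit of $v_r$ or $v_{r+1}$, or the value at $v_r$ of a function supplied by Proposition 3.1 for one of the circuits above.

It satisfies the stated time bound and does not depend on $\ell$. A relation $\preceq$ may be verified separately on the cells of one level.

*Step 2. The telescoping sum.* Fix $\ell\in\mathcal L$ and write $D_r=D(\ell,H_r)$. Say that a box $u$ is *listed at level $r$* if

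$$u(\Omega)\subseteq D_r\quad\text{and}\quad D_{r-1}\subseteq u([-\Lambda,\Lambda]^d).$$

If $u'$ is listed at level $r$ and $u(\Omega)\subseteq D_{r-1}$, then the coefficients of $(u')^{-1}u$ are at most $2\Lambda$ in absolute value. By Proposition 3.3(i), at most one box of each color is listed at each level.

For a box $u$, define a function of $t$ by

$$S_r(u)=\sum_e\pi^r_e\,(g-\ell)(u(e))-\gamma_r .$$

Substituting $u=v_r(t)$ gives $g(t)-\ell(t)$. Now put

$$\Phi_r(t)=\begin{cases}S_r(u)+\mu h_r\operatorname{dist}(u,v_r)&\text{if a box $u$ listed at level $r$ has the color of $v_r$},\\ h_r&\text{if there is no such box.}\end{cases}$$

The identity is listed at level $0$, so $\Phi_0=g-\ell$. Since $\gamma_R=0$ on $G$, we have $\Phi_R\succeq0$. It remains to prove that $\Phi_r\succeq\Phi_{r+1}$ on each cell of level $r$.

*Step 3. Comparison on a cell.* For every fixed box $u$ we have $S_j(u)\succeq-h_j$. If $u$ is listed at level $j$, then also $S_j(u)\preceq H_j$. Moreover $0\preceq\operatorname{dist}(u,v_j)\preceq m$. By the choice of $K$,

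$$\Phi_{r+1}\preceq H_{r+1}+\mu mh_{r+1}\preceq h_r. \tag{9}$$

This settles the cells on which no box listed at level $r$ has the color of $v_r$. On any other cell there is one such box $u$, the same for all points of the cell.

Suppose that $u$ fails test (a) or passes a test (b). That test separates $u$ from every $v_r$ on the cell, so Proposition 3.1(i) gives $1\preceq2\operatorname{dist}(u,v_r)$. Then

$$\Phi_r\succeq(\mu/2-1)h_r\succeq h_r,$$

and (9) applies. We may therefore assume that $u$ passes (a) and that $u^*:=uV$ has no $r$-witness.

Since $V(\xi_{r+1})=\xi_r$, the terms involving $\ell$, $\alpha_u$ and $\alpha_{v_r}$ cancel in the following difference:

$$S_r(u)-S_{r+1}(u^*)=\sum_e\pi_e^r\big(\psi_e(u)-\psi_e(v_r)\big)-\sum_e\pi_e^{r+1}\big(\psi_{V(e)}(u)-\psi_{V(e)}(v_r)\big).$$

Both $u$ and $v_r$ pass (a), so no truncation occurs in (d). Proposition 3.1(ii) gives

$$\pm\big(\psi_z(u)-\psi_z(v_r)\big)\preceq12c_1h_r\operatorname{dist}(u,v_r).$$

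The dictionary allows these relations to be multiplied by the weights $\pi_e^r$ and $\pi_e^{r+1}$. As $\mu=48c_1$, we obtain

$$\Phi_r\succeq S_{r+1}(u^*)+\tfrac12\mu h_r\operatorname{dist}(u,v_r). \tag{10}$$

*Case 1: $u^*$ is listed at level $r+1$.* It has color $\chi$, so it is the box occurring in $\Phi_{r+1}$. Proposition 3.1(i), applied to (c), gives

$$\operatorname{dist}(u^*,v_{r+1})\preceq2m\operatorname{dist}(u,v_r).$$

Since $K\ge4m$, (10) yields $\Phi_r\succeq\Phi_{r+1}$.

*Case 2: $u^*$ is not listed at level $r+1$.* Then no box $u'$ of color $\chi$ is listed at that level. Otherwise $(u')^{-1}u$ would have coefficients at most $2\Lambda$, because $u(\Omega)\subseteq D_r$. The coefficients of $(u')^{-1}uV$ would be $O(\Lambda)<q$, forcing $u'=u^*$. Thus $\Phi_{r+1}=h_{r+1}$.

We claim that $u^*(\Omega)\not\subseteq D_{r+1}$. If the inclusion held, the second condition for being listed would have to fail. The convex set $(u^*)^{-1}(D_r)$ would then contain $\Omega$ and a point $y$ with $\|y\|_\infty=\Lambda$. It would contain $(y+\Omega)/2$, and hence an integer vector $\zeta$ with $\|\zeta-y/2\|_\infty\le1/2$. Both $u^*(0)$ and $u^*(\zeta)$ would lie in $D_r$. By (3), $\zeta$ would be an $r$-witness for $u^*$, a contradiction.

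Since $u^*(\Omega)\subseteq\Omega$ and $D_{r+1}$ is convex, some corner $e$ satisfies $(g-\ell)(u^*(e))>H_{r+1}$. Therefore

$$S_{r+1}(u^*)\succeq3^{-d}H_{r+1}-h_{r+1}=h_{r+1},$$

and (10) again yields $\Phi_r\succeq\Phi_{r+1}$. □

## 4. Algorithm for constructing almost efficiency equivalent polyhedra

The algorithm of Proposition 2.1 has two phases.

**Phase I**

Construct the dictionary of Proposition 3.4. Let $\beta(t)\ge0$ denote the vector of its values at $t\in G$, and let $n_0$ be the length of this vector.

**Phase II**

Introduce as variables the coefficients of an affine function $\ell$ and a vector $w\in\mathbb R^{n_0}$, with $w\ge0$. Put $J=\lceil(n_0+d+2)/(\delta\delta_1)\rceil$.

**Repeat** $J$ times: choose $t\in\Gamma$ uniformly and independently. **If** $t$ is accepted, **then** add the equation

$$\ell(t)+\langle\beta(t),w\rangle=g(t). \tag{11}$$

Output the resulting system, and let $\mathcal P$ be its projection onto the $\ell$-space.

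Call $t\in\Gamma$ *good* if it is regular at the heights $5H_0,\dots,5H_{R-1}$ and any two distinct members of $\mathcal L$ differ at $t$ by more than $h_R$.

**Proposition 4.1.** *All but a fraction $2\delta_1$ of the points of $\Gamma$ are good. Every good point is accepted, and $g$ is affine on every grid cube having a good corner.*

*Proof.* By Proposition 3.2 and the choice of $\kappa$, regularity fails for a fraction at most $\delta_1$.

The difference of two distinct members of $\mathcal L$ has a coefficient of absolute value at least $2^{-2L}$, and so does each of its nonzero coefficients. Counting along grid lines shows that it is at most $h_R$ in absolute value on a fraction at most $2^{2L+1}h_R+\rho$ of $\Gamma$. Since $|\mathcal L|\le2^{3L(d+1)}$ and $a=6d+10$, the total over all pairs is at most $2^{2-2L}\le\delta_1$.

Let $t$ be good, and let $\ell'\in\mathcal L$ differ from $\ell_t$. The function $\ell'-\ell_t$ is less than $-h_R$ at $t$. It is at most $h_R$ on $t+M(t,h_R)$ by (3), so it is nonpositive on $t+\frac12M(t,h_R)$. Thus $g=\ell_t$ on $v_R(\Omega)$ by (7), and $\gamma_R(t)=0$. Since $2d\rho\le h_R$, we also have $g=\ell_t$ on the grid cubes adjacent to $t$.

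Suppose that $\zeta$ is an $r$-witness for $v_{r+1}$. Put $y=v_{r+1}(0)$ and $z=v_{r+1}(\zeta)$. Let $f=g-\ell'$, where $\ell'$ is now active at $(y+z)/2$. Then $f\ge0$ and $f(y)+f(z)\le2H_r$.

The points $t$ and $2y-t=v_{r+1}(-\xi_{r+1})$ lie in $v_{r+1}(\Omega)$. By (3) and (8),

$$f(t)+f(2y-t)-2f(y)=\Delta(t,2y-t)\le2h_{r+1}.$$

It follows that

$$\Delta(t,z)\le f(t)+f(z)\le2f(y)+f(z)+2h_{r+1}\le5H_r .$$

Regularity, (4) and (6) now give

$$z-t\in\kappa M(t,5H_r)\subseteq10\cdot3^dc_0\kappa K\,T_{r+1}[-1,1]^d.$$

Hence $\|\zeta\|_\infty\le1+\Lambda/10<\Lambda/3$, a contradiction. So $t$ is accepted. □

*Proof of Proposition 2.1.* The running time follows from Proposition 3.4. By the same proposition, each $\ell\in\mathcal L$ has one $w\ge0$ that satisfies (11) at all accepted points. Thus $\mathcal L\subseteq\mathcal P$ for every outcome of the sampling.

Call an accepted point $t$ *spanned* if $(1,t,\beta(t),g(t))$ is a linear combination of the corresponding vectors of the accepted samples. Equation (11) at a spanned point follows from the output system. Since $\beta(t)\ge0$, every $\ell\in\mathcal P$ satisfies $\ell(t)\le g(t)$ there.

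Let $p_j$ be the probability that the $j$-th sample is accepted and enlarges the span. The sequence $p_j$ is nonincreasing, and its sum is at most the dimension $n_0+d+2$. After $J$ samples, the expected fraction of $\Gamma$ that is accepted but not spanned is therefore $p_{J+1}\le\delta\delta_1$. By Markov's inequality, this fraction is at most $\delta_1$ with probability at least $1-\delta$.

In that event, Proposition 4.1 shows that all but a fraction $3\delta_1$ of the grid points are good and spanned. Consider a grid cube all of whose corners are such points. The function $g$ is affine on it. Each $\ell\in\mathcal P$ is at most $g$ at the corners, hence on the whole cube. Since $\mathcal L\subseteq\mathcal P$, we get $\max_{\ell\in\mathcal P}\ell=g$ there. The remaining cubes have total measure at most $3\cdot2^d\delta_1+d\rho\le\delta$. □

**Remark.**

(i) Each equation (11) implies the usual outer approximation cut $\ell(t)\le g(t)$. Because the equations share the variables $w$, together they imply the cuts at almost all grid points. The algorithm never lists the efficient extreme points.

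(ii) If the weights are drawn from a distribution on $(0,1)^p$ with density at most $\phi$, an exceptional weight occurs with probability at most $\phi\delta$.

(iii) At an exceptional weight, the problem over $Q$ is only a relaxation. It may be unbounded or have optimal solutions outside $X$.

## 5. An example

We show that, for five criteria, the factor $\delta^{-O(1)}$ in Theorem 2.1 cannot be replaced by $\delta^{-o(1)}$. The proof compares point-line incidence counts at different scales, an idea used for the Heilbronn problem in [5].

Let $k$ be a large power of $16$, let $Z=\{1,\dots,k\}\times\{1,\dots,4k^2\}$, and put

$$X=\operatorname{conv}\{(z_1,z_2,z_1^2,z_1z_2,z_2^2):z\in Z\}.$$

With $\omega=8k^3$, take the criteria

$$\langle c^5,x\rangle=-x_5-2\omega(x_1+\dots+x_4),\qquad\langle c^i,x\rangle=\langle c^5,x\rangle+16\omega x_i\quad(i\le4).$$

Here $N=O(\log k)$. The class is tractable, because a quadratic polynomial can be optimized over the integer points of a rational polygon in polynomial time [6].

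**Proposition 5.1.** *Let $\delta=k^{-36}$. For large $k$, every linear system whose projection is $\delta$-equivalent to $X$ has at least $k^{1/5}=\delta^{-1/180}$ inequalities.*

*Proof.* Let $Q$ be the projection, and suppose that there are $s<k^{1/5}$ inequalities. For $z\in Z$ and $(a,b)\in Z$ put $r=z_2-az_1-b$. At the point $x$ corresponding to $z$,

$$b^2-r^2=-x_5+\sum_{i\le4}w_ix_i,\qquad w=(-2ab,\,2b,\,-a^2,\,2a).$$

The right side equals $\langle\lambda,Cx\rangle$ for $\lambda_i=(w_i+2\omega)/(16\omega)$, $i\le4$, and $\lambda_5=1-\sum_{i\le4}\lambda_i$. All these weights lie in $[1/16,3/4]$.

Each of the $32$ cubes of side $k^{-7}$ with a corner at $\lambda$ contains a nonexceptional weight, and $\lambda$ is a convex combination of these weights. Since $\|Cx\|_\infty=O(k^6)$ on $X$, the inequality $\langle\lambda,Cx\rangle\le b^2+1$ is valid on $Q$. By Farkas' lemma there are nonnegative functions $\alpha_i,\beta_i$ with

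$$r^2+1=\sum_{i=0}^s\alpha_i(z)\beta_i(a,b).$$

Discard zero terms and normalize $\max\alpha_i=1$, so that $\beta_i=O(k^4)$.

Put $W=k^{5/4}$ and $Y=k^{3/2}$. Call a pair $(z,(a,b))$ *near* if $0\le r<W$, and *far* if $Y\le r<Y+W$. Choosing $z_1$, $a$, $b\le2k^2$ and $r$ freely shows that there are at least $2k^{21/4}$ far pairs.

At each far pair some term $\alpha_i\beta_i$ is at least $k^{11/4}$. The far pairs are therefore covered by the $O((s+1)\log k)$ rectangles

$$\{\alpha_i\ge2^{-j}\}\times\{\beta_i\ge2^{j-1}k^{11/4}\},\qquad0\le j=O(\log k).$$

None of these rectangles contains a near pair.

We claim that a rectangle $\mathcal A\times\mathcal B$ without near pairs contains $O(k^5)$ far pairs. Write $\mathrm e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, and define vectors $A(\theta),B(\theta)\in\mathbb C^k$ by

$$A_{z_1}(\theta)=\sum_{z_2:\,z\in\mathcal A}\mathrm e(z_2\theta),\qquad B_a(\theta)=\sum_{b:\,(a,b)\in\mathcal B}\mathrm e(-b\theta).$$

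Let $E_\theta$ be the $k\times k$ matrix with entries $\mathrm e(-az_1\theta)$. The number of far pairs minus the number of near pairs equals

$$\int_{-1/2}^{1/2}A(\theta)^{T}E_\theta B(\theta)\,\Psi(\theta)\,d\theta,\qquad\Psi(\theta)=\big(\mathrm e(-Y\theta)-1\big)\sum_{j=0}^{W-1}\mathrm e(-j\theta).$$

Always $\|E_\theta\|\le k$. For $0<|\theta|\le1/k$, the numbers $a\theta$ are $|\theta|$-separated modulo $1$. The large sieve inequality [16] then gives $\|E_\theta\|^2\le k+1/|\theta|\le2/|\theta|$. In this range,

$$\|E_\theta\|\,|\Psi(\theta)|\le\sqrt{2/|\theta|}\;W\min(2,2\pi Y|\theta|)=O(W\sqrt Y)=O(k^2).$$

For $|\theta|>1/k$ we have $|\Psi(\theta)|\le k$, so the same bound holds. By the Cauchy-Schwarz inequality and Parseval's identity, $\int\|A\|\,\|B\|\,d\theta\le|Z|=4k^3$. This proves the claim.

Hence $k^{21/4}=O(k^5(s+1)\log k)$, which contradicts $s<k^{1/5}$ for large $k$. □

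In particular, a relaxation of this example that preserves the optimal outcomes for all weights has size exponential in $N$. For any fixed $\delta>0$, Theorem 2.1 preserves them outside a set of measure $\delta$ with size $N^{O(\log N)}$.
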